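\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Linear Fr\'echet Regression in Bounded Hadamard Spaces:\\
A Convex Hull Principle and a Logarithmic Rank Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression models in which the conditional Fr\'echet mean maps line segments to geodesics. Risk is measured by squared distance, in the worst case over separable Hadamard spaces of diameter at most one. For every fixed design and target point, the minimax risk equals, within a factor of ten, the worst-case mean squared distance from the target value to the convex hull of the responses. A fixed composition of geodesic averages attains this order. We then consider $p$ covariates, uniform on a cube, and a regression function of rank at most $r$. If $\log p=O(n/\log^4 n)$, the minimax risk tends to zero if and only if $r=o(\log n)$. For fixed $r\ge3$ its exact order is $n^{-2/r}$ when $p\log n\le n^{1-2/r}$, and for fixed $r\ge7$ also when $\log(np)\le n^{1-6/r}$. The estimator needs neither the rank nor the index space, and no sparsity or entropy condition is assumed. It is not computationally efficient.
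\end{abstract}

\noindent\textbf{Keywords:} Fr\'echet regression, Hadamard space, low-rank regularization, minimax risk, convex hull

\section{Introduction}

Univariate distributions with the Wasserstein metric, positive definite matrices with the affine-invariant metric, and phylogenetic trees \cite{BHV} all form Hadamard spaces, that is, complete geodesic spaces of global nonpositive curvature. Fr\'echet regression \cite{PM} relates such responses to Euclidean covariates. To accommodate many covariates, Han and Huang \cite{HH} proposed a rank constraint for distributional responses, whose conditional mean quantile function they take to be affine in the covariates. They left general metric-space responses and adaptive choice of the rank for future work.

Their affine model and its rank can be expressed using geodesics alone, so both make sense in any Hadamard space. Their analysis does not transfer, because it subtracts quantile functions and multiplies them by signed weights. A general Hadamard space allows interpolation but has no unique extrapolation. It is therefore unclear whether a linear model is a parametric problem there, and what a rank constraint can achieve.

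Without covariates, the geometry does not affect the rate. Fr\'echet means can be estimated with squared error of order $1/n$, uniformly over bounded Hadamard spaces \cite{Sturm,Escande,BS}. Sch\"otz \cite{Schotz26} gives finite-sample bounds for weighted means and local constant regression. Geodesic regression was developed on manifolds by Fletcher \cite{Fletcher}. The closest rate theory in general spaces is that of Sch\"otz \cite{Schotz22} for local geodesic fits with one covariate. It assumes entropy bounds and excludes branching geodesics. Index models for Fr\'echet regression are studied in \cite{BM,ZXL}. We know of no published minimax theory for linear models with several covariates over general Hadamard spaces.

We prove three results, all for the worst case over bounded separable Hadamard spaces. The first characterizes the pointwise minimax risk for every fixed design: up to a constant factor, no estimator does better than the distance from the truth to the convex hull of the responses, and a fixed averaging formula does as well. The second concerns covariates uniform on a cube, with $\log p=O(n/\log^4n)$. It shows that consistent estimation is possible exactly when the rank is $o(\log n)$. A rank constraint is thus necessary for $p\gg\log n$, and it permits $p\gg n$. The third gives the exact rate $n^{-2/r}$ for this design, fixed $r\ge3$, and a range of $p$ that includes every power of $n$ when $r\ge7$. In Euclidean reduced-rank regression the rank multiplies $1/n$, whereas here it sets the exponent.

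Section \ref{sec:method} presents the model and the theorems. Section \ref{sec:alg} constructs the estimator, and Section \ref{sec:conc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model and Estimation}

A complete metric space $(\Omega,d)$ is a Hadamard space if any $a,b$ are joined by a constant-speed geodesic $t\mapsto[a,b]_t$, $t\in[0,1]$, such that for all $w$,
\begin{equation}\label{eq:cat}
d^2([a,b]_t,w)\le(1-t)d^2(a,w)+t\,d^2(b,w)-t(1-t)d^2(a,b).
\end{equation}
Geodesics are then unique. Let $\mathfrak H$ be the class of separable Hadamard spaces of diameter at most one. The Fr\'echet mean of $Y$ is the unique minimizer of $w\mapsto\E d^2(Y,w)$. We write $\conv$ for the closed geodesically convex hull.

Let $\X=[-1,1]^p$. A map $m$ from a convex set to $\Omega$ is \emph{affine} if
\begin{equation}\label{eq:affine}
m\big((1-t)x+tx'\big)=[m(x),m(x')]_t\qquad(0\le t\le1).
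\end{equation}
An affine map on $\X$ has \emph{rank at most $r$} if $m(x)=g(U^\top x)$ for some $U\in\R^{p\times r}$. The map $g$ is then affine on $U^\top\X$.

\begin{remark}\upshape
For distributions on $[0,1]$ with the Wasserstein metric, \eqref{eq:affine} says that the quantile function of $m(x)$ is $\alpha(u)+\beta(u)^\top x$. Our rank is then the rank of $\beta$ used in \cite{HH}, up to null sets of $u$.
\end{remark}

\begin{remark}\upshape
In curved spaces, \eqref{eq:affine} differs from the weighted model of \cite{PM}, whose estimator can be inconsistent for $m$. Attach a segment of length $1/2$ to $[-1,1]$ at the point $1/2$, and let $X$ be uniform on $[-1,1]$. If $X\le1/2$, put $Y=X$. Otherwise let $Y=1$ with probability $X$, and let $Y$ be the tip of the new segment with probability $1-X$. The conditional Fr\'echet mean is $m(x)=x$. At $x=0$, global Fr\'echet regression targets the marginal Fr\'echet mean, which is $1/16$.
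\end{remark}

An \emph{averaging rule} is an expression built from $Y_1,\dots,Y_n$ by finitely many operations $[\cdot,\cdot]_t$ with fixed weights $t\in[0,1]$. An example is $[[Y_1,Y_2]_{1/3},[Y_1,Y_3]_{1/2}]_{1/4}$. The same rule can be evaluated in every Hadamard space.

\subsection{Theory}

First fix arbitrary points $x_0,x_1,\dots,x_n\in\X$. A \emph{model} consists of a space $\Omega\in\mathfrak H$, an affine map $m:\X\to\Omega$, and independent responses $Y_i$ with Fr\'echet means $m(x_i)$. Define
\begin{align*}
\mathsf R&=\sup_{\Omega\in\mathfrak H}\ \inf_{\hat m}\ \sup_{\text{models on }\Omega}\E d^2(\hat m,m(x_0)),\\
\mathsf A&=\inf_{\text{rules }A}\ \sup_{\text{models}}\E d^2\big(A(Y_1,\dots,Y_n),m(x_0)\big),\\
\mathsf H&=\sup_{\text{models}}\E\dist^2\big(m(x_0),\conv\{Y_1,\dots,Y_n\}\big).
\end{align*}
Throughout, estimators $\hat m$ may be randomized and may use full knowledge of $\Omega$.

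\begin{thm}[Convex hull principle]\label{thm:hull}
For all $n$, $p$ and $x_0,\dots,x_n\in\X$,
\[
\mathsf H/10\le\mathsf R\le\mathsf A=\mathsf H .
\]
\end{thm}

Averaging rules thus play the role that affine estimators play for linear functionals in Gaussian models \cite{Donoho}. In the worst case, signed weights and extrapolation gain at most a constant factor. The identity $\mathsf A=\mathsf H$ says that a formula depending only on the design can come arbitrarily close to the worst-case risk of an oracle that picks the best point of the hull.

For the high-dimensional problem we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)\in\X\times\Omega$, and $X$ is uniform on $\X$.
\item The Fr\'echet mean $m(x)$ of $Y$ given $X=x$ is affine and has rank at most $r$.
\end{enumerate}
The conditional law of $Y$ is otherwise arbitrary, and may depend on all $p$ covariates. For $n\ge3$ and $1\le r\le p$, with $X$ independent of the sample, put
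\[
\mathcal R_n(p,r)=\sup_{\Omega\in\mathfrak H}\ \inf_{\hat m}\ \sup_{\text{(A1), (A2)}}\E d^2(\hat m(X),m(X)).
\]

\begin{thm}[Rank threshold]\label{thm:threshold}
There are absolute constants $c,C>0$ such that
\[
c\,n^{-4/r}\le\mathcal R_n(p,r)\le C\Big\{n^{-1/(2r)}+\Big(\frac{r^4\log(np)}n\Big)^{1/3}\Big\}.
\]
Consequently, along any sequence with $\log p=O(n/\log^4n)$, we have $\mathcal R_n(p,r)\to0$ if and only if $r=o(\log n)$.
\end{thm}

Taking $r=p$ shows that, without a rank constraint, risk $\varepsilon$ requires at least $(c/\varepsilon)^{p/4}$ observations. For fixed rank we can identify the exponent.

\begin{thm}[Rate at fixed rank]\label{thm:rate}
For each $r\ge3$ there are $c_r,C_r>0$ such that, for all $n\ge3$ and $p\ge r$,
\[
c_r\,n^{-2/r}\le\mathcal R_n(p,r)\le C_r\Big\{n^{-2/r}+\min\Big(\frac{p\log n}n,\Big(\frac{\log(np)}n\Big)^{1/3}\Big)\Big\}.
\]
In particular, $\mathcal R_n(p,r)\asymp_r n^{-2/r}$ if $p\log n\le n^{1-2/r}$, or if $r\ge7$ and $\log(np)\le n^{1-6/r}$. For $r\le2$ and each $a\in(0,1)$, the upper bound holds with $n^{-a}$ in place of $n^{-2/r}$ and a constant depending on $a$.
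\end{thm}

One estimator, which is given neither $r$ nor $U$, attains the upper bounds of both theorems. (For $r\le2$, the exponent $a$ is chosen in advance.) The bounds also hold for its expected excess loss, where
\[
\mathcal E(f)=\E\big[d^2(Y,f(X))-d^2(Y,m(X))\big]\ \ge\ \E d^2(f(X),m(X)).
\]
We need this stronger form in order to select $U$. Where geodesics branch, the excess loss can grow linearly in the distance. A bound on distances alone would therefore lose a square root in validation.

\section{Computational Algorithm}\label{sec:alg}

Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$, and fix a point $o\in\Omega$.

\paragraph{Step 1: candidate indices.}
For each pair $r\le k\le\min(p,n)$, take the finite set $\mathcal U_{r,k}$ of $p\times r$ matrices given by Lemma \ref{lem:net}. For each $U\in\mathcal U_{r,k}$, put $Z=U^\top X$ and $\mathcal Z=U^\top\X$. Steps 2 and 3 build two predictors from $Z$, using the first part of the sample.

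\paragraph{Step 2: cell averages.}
Let $\|\cdot\|_{\mathcal Z}$ be the norm with unit ball $\mathcal Z$, and let $\varepsilon_r=\min(1,3n^{-1/(2r)})$. By the volume bound for nets, $\mathcal Z$ splits into at most $\sqrt n$ cells, each within $\|\cdot\|_{\mathcal Z}$-distance $\varepsilon_r$ of a center in $\mathcal Z$. In each cell run Sturm's inductive mean \cite{Sturm}: start at $W=o$, and replace $W$ by $[W,Y]_{1/j}$ when the $j$-th observation of that cell arrives. Stop after a total number of observations that is uniform on $\{0,\dots,n_1-1\}$, and predict the current $W$ in each cell.

\paragraph{Step 3: averages along a random walk.}
An affine map is reproduced by averaging over the steps of a martingale. We therefore average backwards along a random walk, in the spirit of the nonlinear conditional expectations of \cite{Sturm02}, and take in a response whenever the walk first meets it. For $r\ge3$, a walk on a grid of $n$ cells meets about $n^{2/r}$ cells before leaving. This is the source of the rate.

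Put $a=2/r$ if $r\ge3$, and fix $a\in(0,1)$ otherwise. Lemma \ref{lem:boxes} gives a sequence of parallelotopes $B\subset\mathcal Z$, on each of which the density of $Z$ varies by a factor of at most $K_r$. Their concentric copies $B'$, scaled by $1/4$, cover the interior of $\mathcal Z$. At a point $z$ we use the predictor of the first $B$ with $z\in B'$, defined as follows.

\emph{Cells.} Write $P(B)=P(Z\in B)$. Let $D=2^J$ be the largest power of two with $K_r(8D)^r\le n_1P(B)/2$. If there is no such $D\ge2$, predict $o$. Otherwise choose affine coordinates in which $B=[-4D,4D]^r$, and write $\|\cdot\|$ for the maximum norm. Attach to each $v\in\mathbb Z^r$ with $\|v\|<4D$ the unit cell centered at $v$.

Use a Poisson number of observations with mean $n_1/2$. If this number exceeds $n_1$, predict $o$. This event has probability $O(1/n)$, and we analyze the construction as if the supply were unlimited. The cells then have independent contents, and each is nonempty with probability at least $1-e^{-1}$. Thin the nonempty cells at random so that each cell is \emph{occupied} with probability exactly $1/2$. An occupied cell keeps one of its observations, chosen at random.

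\emph{Weights.} Put $D_j=2^{-j}D$. Shell $0$ is $\{\|v\|<3D\}$, and shell $j$ is $\{4D-2D_j\le\|v\|<4D-D_j\}$ for $1\le j\le J$. With a large constant $A_r\ge1$, set
\[
\psi(L)=L^{-2}\sum_{t=1}^{L^2}t^{-r/2},\qquad \eta(v)=\min\{1,A_r\psi(D_j)\}\quad\text{on shell }j .
\]
Consider lattice paths $\gamma=(v_0,\dots,v_t)$ with $\|v_0\|\le2D$ and steps in $\{\pm1\}^r$. A path is \emph{terminal}, and is not extended, once $\|v_t\|=4D-1$ or $t=D^4$. It is \emph{fresh} if $v_t\notin\{v_0,\dots,v_{t-1}\}$. Write $\gamma s$ for its extension by the step $s$.

\emph{Recursion.} Put $W_\gamma=o$ for terminal $\gamma$. For any other $\gamma$, define $I_\gamma:[-1,1]^r\to\Omega$ from the corner values $I_\gamma(s)=W_{\gamma s}$ by geodesic interpolation, one coordinate at a time. If $\gamma$ is not fresh, or the cell of $v_t$ is not occupied, put $W_\gamma=I_\gamma(0)$. Otherwise let $(v_t+y,Y)$ be the observation in that cell. Form the $2^r$ points $I_\gamma(\pm y_1,\dots,\pm y_r)$, and replace the one with all signs positive by $[I_\gamma(y),Y]_{\eta(v_t)}$. Reduce these points to a single point $W_\gamma$ by $r$ rounds of pairwise midpoints.

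\emph{Output.} Let $\kappa=4^{-r}/2$. Along a path, put $\eta_t=\eta(v_t)$ at fresh times and $\eta_t=0$ otherwise, and let $\omega_t=\prod_{i<t}(1-\kappa\eta_i)$. Take a random walk with uniform start in $\{\|v\|\le2D\}$ and uniform steps. For nonterminal $\gamma=(v_0,\dots,v_t)$, define
\[
\pi(\gamma)=\kappa\,\eta_t\,\omega_t\,P(\text{the walk begins with }\gamma).
\]
For each $v$ with $\|v\|\le D$, draw a path $\gamma$ ending at $v$ with probability proportional to $\pi(\gamma)$. Predict $I_\gamma(z-v)$ at the points $z$ of its cell.

\paragraph{Step 4: selection.}
For each $(r,k)$, choose among the $2|\mathcal U_{r,k}|$ predictors the one that minimizes $\sum d^2(Y_i,f(X_i))$ on the second part of the sample. Choose among these winners in the same way on the third part.

\section{Conclusion}\label{sec:conc}

Over bounded Hadamard spaces, the worst-case difficulty of linear regression is governed by the convex hull of the responses. For the uniform design, this makes a rank constraint necessary once $p$ is of order $\log n$. A rank of order $o(\log n)$ restores consistency for nearly exponentially many covariates, and the rank can be chosen from the data.

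These conclusions have limits. The lower bounds use glued spaces that depend on $n$ and have very large covering numbers. They rule out guarantees based on curvature and diameter alone, but a particular space can be easier. For example, the univariate Wasserstein space is flat and admits the parametric rate for fixed $p$. We have not determined the optimal dependence on $p$ outside the stated ranges, nor the exact rate for $r\le2$. The estimator uses the known design law and takes exponential time, and the rule in Theorem \ref{thm:hull} is obtained nonconstructively. It would be useful to find an efficient estimator, and to determine the rate in phylogenetic tree space.

\appendix
\section{Appendix}

\subsection{Technical Preliminaries}

The first three facts are standard \cite{BH,Sturm}.
\begin{enumerate}[label=(F\arabic*)]
\item The functions $d$ and $d^2$ are jointly convex along pairs of geodesics. The distance to a closed convex set is convex, and the nearest-point projection onto it is $1$-Lipschitz. A law supported on such a set has its Fr\'echet mean there.
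\item If $Y$ has Fr\'echet mean $b$, then $\E d^2(Y,w)\ge\E d^2(Y,b)+d^2(w,b)$ for all $w$.
\item Weighted $\ell_2$-products, spaces $L^2(P;\Omega)$, and ultralimits of Hadamard spaces are Hadamard, with geodesics taken componentwise. By Reshetnyak's theorem, so is the gluing of two Hadamard spaces along isometric closed convex subsets. Each piece is convex in the glued space.
\item In a space of diameter at most one, $d^2(Y,\cdot)$ is $2$-Lipschitz, and \eqref{eq:cat} gives
\[
d^2([W,Y]_\eta,w)\le(1-\eta)d^2(W,w)-\eta\{d^2(Y,W)-d^2(Y,w)\}+\eta^2 .
\]
\item An affine map $g$ from a symmetric convex body $\mathcal Z$ into $\Omega\in\mathfrak H$ is $1$-Lipschitz for $\|\cdot\|_{\mathcal Z}$. Indeed, let $z'-z=\varepsilon b$ with $b\in\mathcal Z$, and $t=\varepsilon/(2+\varepsilon)$. Then $(1-t)z+tb=(1-t)z'-tb$, and the image of this point is within $t$ of both $g(z)$ and $g(z')$.
\item A log-concave density on $\R^r$ with mean zero and identity covariance lies between two positive constants, depending only on $r$, on the ball of radius $1/9$ \cite[Theorem 5.14]{LV}.
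\end{enumerate}

\subsection{Proofs of Theorems}

Lemmas \ref{lem:double}--\ref{lem:counts} serve the lower bounds, and Lemmas \ref{lem:net}--\ref{lem:walk} the upper bounds. The first lemma turns a single model into a hard family.

\begin{lem}\label{lem:double}
Consider a regression model on $\Gamma\in\mathfrak H$ with affine regression function $m$, a fixed or random design, and a target point $X_0$ independent of the sample. Let $\Delta=\dist(m(X_0),\conv\{Y_1,\dots,Y_n\})$. For each $\delta>0$ there are $\Omega\in\mathfrak H$ and finitely many models on $\Omega$, with the same design and rank, over which every estimator has maximum risk at least $\E\Delta^2/10-\delta$.
\end{lem}

\begin{proof}
By separability there are $y^1,\dots,y^S\in\Gamma^n$ such that, with probability at least $1-\delta$, some $s$ satisfies $\max_id(Y_i,y^s_i)\le\delta$. Call the first such index $s_*$. The functions $\phi_s=\dist(\cdot,\conv\{y^s_1,\dots,y^s_n\})-\delta$ are convex and $1$-Lipschitz. Since neighborhoods of convex sets are convex,
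\begin{equation}\label{eq:sep}
\phi_{s_*}(Y_i)\le0\quad(i\le n),\qquad \phi_{s_*}(m(X_0))\ge\Delta-2\delta .
\end{equation}
In $\Omega_0=\Gamma\times[0,1]$, let $M_s=\{(b,t):t\ge\phi_s(b)\}$, and let $\Pi_s$ be the projection onto $M_s$. Each $M_s$ contains $\Gamma\times\{1\}$. We claim that
\begin{equation}\label{eq:inv}
\Pi_s(M_{s'})\subset M_{s'}\quad\text{for all }s,s'.
\end{equation}
Let $(b',t')=\Pi_s(b,t)$. As $\phi_{s'}$ is $1$-Lipschitz, it suffices to show $d(b,b')\le t'-t$. This is clear if $b'=b$. Otherwise $t'<1$, and we stay in $M_s$ if we move $b'$ towards $b$ and raise $t'$, both at unit speed. The squared distance to $(b,t)$ then changes at the rate $2(t'-t)-2d(b,b')$, which must be nonnegative.

Glue two copies of $\Omega_0$ along $M_1$ to obtain $\Omega_1$. For $s\ge2$, replace $M_s$ by the union of its two copies, and let $\Pi_s$ act on each copy. By \eqref{eq:inv} this map is well defined. It is $1$-Lipschitz on each copy, hence on $\Omega_1$, and it retracts $\Omega_1$ onto the new $M_s$. The fixed-point set of a $1$-Lipschitz map of a Hadamard space is closed and convex. So the new sets $M_s$ are closed and convex, and \eqref{eq:inv} still holds. We may therefore double along $M_2$, then along $M_3$, and so on.

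The final Hadamard space is a union of isometric copies $\iota_\theta(\Omega_0)$, $\theta\in\{0,1\}^S$. They share $\Gamma\times\{1\}$, so the diameter is at most $\sqrt5$. If $\theta$ and $\theta'$ differ only in coordinate $s$, then
\[
d(\iota_\theta w,\iota_{\theta'}w)=2\dist(w,M_s)\qquad(w\in\Omega_0).
\]
Indeed, the two points are mirror images at stage $s$, and folding the earlier copies onto $\Omega_0$ is $1$-Lipschitz.

Model $\theta$ has responses $\iota_\theta(Y_i,0)$. By (F1), its regression function is $m_\theta=\iota_\theta(m,0)$. Take $\theta$ uniform and condition on the original sample. By \eqref{eq:sep}, flipping coordinate $s_*$ leaves the observed data unchanged. It moves $m_\theta(X_0)$ by at least $\sqrt2(\Delta-2\delta)_+$, because $\phi_s(b)-t$ is $\sqrt2$-Lipschitz. The average squared error over such a pair is at least $(\Delta-2\delta)_+^2/2$. Hence the Bayes risk is at least $(\E\Delta^2-5\delta)/2$. Finally, divide the metric by $\sqrt5$.
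\end{proof}

We next build spaces in which the hull of the responses avoids the regression function. Let $N$ be the closed ball of radius $3$ in $\R^{r+1}$, with points $q=(x,u)$. Fix $0<h\le1/4$ and finitely many centers $c_i=(\bar x_i,0)$ with $|\bar x_i|\le2$. Let $N_i$ be the closed ball of radius $h$ about $c_i$. For each $i$, glue to $N$ the \emph{page} $N_i\times\{\zeta\in\R^K:|\zeta|\le1\}$ along $N_i\times\{0\}$. The resulting \emph{book} is a compact Hadamard space of diameter at most $8$.

\begin{lem}\label{lem:book}
Suppose the centers are at least $5h$ apart. Let $\xi_i\in\R^K$ and $j_i=|\xi_i|^2$. Let $\Psi$ be a convex, $\Lambda$-Lipschitz, $C^1$ function on $N$, with $\Lambda\ge1$, such that $\Psi-j_i|q|^2/2$ is convex on the ball of radius $3h$ about each $c_i$. For $0<\varepsilon\le1/(100\Lambda)$ there is a convex $2$-Lipschitz function $\phi$ on the book such that, whenever $q\in N$ has height $u=h/2$,
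\[
|\phi(q)|\le24\Lambda\varepsilon^2h,\qquad
\phi(q,\zeta)\le-\varepsilon h+24\Lambda\varepsilon^2h\ \text{ on page $i$ if }\xi_i^\top\zeta=1 .
\]
\end{lem}

\begin{proof}
The hypotheses on $\Psi$ force $j_ih\le\Lambda$. Let $\chi(s)=-\frac12(2-\max(s,1))_+^2$. The function $\chi(s)+s^2/2$ is convex and nondecreasing for $s\ge0$. Hence
\[
\Theta(q)=\Psi(q)+\sum_ij_ih^2\chi(|q-c_i|/h)+\text{const}
\]
is convex and $2\Lambda$-Lipschitz. Choose the constant so that $\Theta(0)=0$; then $|\Theta|\le6\Lambda$. Put
\[
\phi_0(q,\zeta)=u-h/2+4\varepsilon^2h\,\Theta(q)-\varepsilon h\,\xi_i^\top\zeta,\qquad\phi=\max(\phi_0,-h/8),
\]
where the last term of $\phi_0$ is present on page $i$ and absent on $N$. The stated bounds and the Lipschitz property follow directly.

A geodesic consists of at most three Euclidean segments, and $\phi$ is convex on each. It remains to examine a point $q_0$ where a geodesic passes from page $i$ to $N$. If $\phi_0(q_0)<-h/8$, then $\phi$ is locally constant. Otherwise $q_0$ has height at least $h/4$.

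Let $(v,b)$, with $b\ne0$, and $v'$ be the unit velocities before and after $q_0$. The point $q_0$ minimizes the total length over $N_i$, and $|v|<|v'|$. So $q_0\in\partial N_i$ and $v'-v=\lambda\nu$, where $\lambda>0$ and $\nu$ is the outer unit normal. With $\alpha=\nu^\top v'$,
\[
|b|^2=|v'|^2-|v|^2=2\lambda\alpha-\lambda^2\le2\lambda\alpha,
\]
and in particular $\alpha>0$. The derivative of $u+4\varepsilon^2h\Psi$ along $\nu$ is at least $1/4-1/8$. The $i$-th summand of $\Theta$ is constant on $N_i$ and has derivative $j_ih\alpha$ along $v'$. The slope of $\phi_0$ therefore jumps at $q_0$ by at least
\[
\lambda/8+4\varepsilon^2h^2j_i\alpha-\varepsilon h\sqrt{2j_i\lambda\alpha}\ \ge\ 0,
\]
by the arithmetic--geometric mean inequality. Thus $\phi$ is convex.
\end{proof}

Under (A1), let $V\in\R^r$ consist of the first $r$ coordinates of $X$ divided by $\sqrt r$. Then $|V|\le1$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, so
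\begin{equation}\label{eq:ball}
P(|V-x|\le t)\le(3t)^r\qquad(x\in\R^r,\ t>0).
\end{equation}
A random design has clusters. The next lemma absorbs them without a logarithmic loss, using the decomposition of a sparse random set into islands; compare \cite{DRS}.

\begin{lem}\label{lem:counts}
Fix $r$ and a sufficiently small $\mu=\mu(r)>0$, and put $h=(\mu/n)^{1/r}/3$. Let the $\bar x_i$ be the points of norm at most $2$ in a translate of $5h\mathbb Z^r$. Let $j_i$ count the observations of $V$ within $h/2$ of $\bar x_i$. With probability tending to one, there is a function $\Psi$ as in Lemma \ref{lem:book}, with $\Lambda=2$.
\end{lem}

\begin{proof}
By \eqref{eq:ball} and a union bound, $P(j_i\ge\ell\text{ for all }i\in I)\le\mu^{\ell|I|}$ for every set $I$ of indices. Fix $\ell\ge1$. Put $S_0=\{c_i:j_i\ge\ell\}$ and $R_k=h(100\ell^2)^k2^{k^2}$. Let $S_{k+1}$ consist of the points of $S_k$ that have another point of $S_k$ at a distance in $(4R_k,R_{k+1}]$.

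By induction, membership of a point in $S_k$ is witnessed by $2^k$ distinct points of $S_0$, all within $R_1+\dots+R_k\le2R_k$ of it. The number $w_k$ of possible witness sets for a given point satisfies $w_0=1$ and $w_{k+1}\le w_k^2(R_{k+1}/h)^r$. Hence $w_k\le(C_r\ell^{4r})^{2^k}$ with $C_r\ge1$. Choose $\mu$ so that $C_r\ell^{4r}\mu^\ell\le e^{-\ell}$ for all $\ell$. Let $k_*$ be least with $2^{k_*}\ge2\log n$. There are $O(n)$ centers. So, with probability tending to one, $\max_ij_i\le2\log n$ and $S_{k_*}=\emptyset$ for every $\ell$.

Two points of $S_k\setminus S_{k+1}$ are either at most $4R_k$ apart or more than $R_{k+1}$ apart. Choose a maximal subset with mutual distances exceeding $R_{k+1}$. About each chosen point place a radial function whose radial derivative equals $s$ for $s\le7R_k$, decreases linearly to zero at $s=R_{k+1}/2$, and vanishes afterwards. The gradients of these functions have disjoint supports, and their Hessians are at least $-28R_k/R_{k+1}$.

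Add $14(R_k/R_{k+1})|q|^2$ to their sum. The result is convex and $C^1$, and its Hessian is at least $1$ within $3h$ of every point of $S_k\setminus S_{k+1}$. Its gradient on $N$ has norm at most $7R_k+84R_k/R_{k+1}$.

Let $\Psi$ be the sum of these functions over $k<k_*$ and $\ell\le2\log n$. Each $\ell\le j_i$ contributes at least $1$ to the Hessian near $c_i$. The terms $84R_k/R_{k+1}$ sum to less than one, and the terms $7R_k$ sum to $h\exp\{O((\log\log n)^2)\}=o(1)$.
\end{proof}

\begin{lem}\label{lem:net}
For $r\le k\le\min(p,n)$ there is a set $\mathcal U_{r,k}$ of $p\times r$ matrices with orthonormal columns, with $\log|\mathcal U_{r,k}|\le Ckr\log(np)$ for an absolute $C$, such that the following holds. For every affine $m:\X\to\Omega\in\mathfrak H$ of rank at most $r$, there are $U\in\mathcal U_{r,k}$ and an affine $g$ on $U^\top\X$ with
\begin{equation}\label{eq:approx}
\E[d(m(X),g(U^\top X))\mid U^\top X]\le\delta_{r,k}:=2/n+r^{3/2}k^{-1/2}\mathbf 1\{k<p\}.
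\end{equation}
\end{lem}

\begin{proof}
For each $S\subset\{1,\dots,p\}$ of size $k$, take a $1/(n\sqrt k)$-net, in operator norm, of the matrices with orthonormal columns whose rows vanish outside $S$. It needs at most $(3n\sqrt k)^{kr}$ elements. Let $\mathcal U_{r,k}$ be the union of these nets.

Write $m(x)=g_0(\sum_jx_ju_j)$, where we may assume that the $u_j$ span $\R^r$. By John's theorem we may also assume that $\sum_j[-u_j,u_j]$ lies between the centered balls of radii $1$ and $\sqrt r$. Then $\sum_j|u_j|\le\sum_{l\le r}\sum_j|u_{jl}|\le r^{3/2}$. Let $S$ index the $k$ longest vectors, so that $\sum_{j\notin S}|u_j|^2\le r^3/k$. Let $m_S(x)$ be $m$ evaluated after setting the coordinates outside $S$ to zero. By (F5) and independence of the coordinates,
\[
\E[d(m(X),m_S(X))\mid X_S]\le r^{3/2}k^{-1/2}\mathbf 1\{k<p\}.
\]
Now write $m_S(x)=g_1(U_1^\top x)$, where $U_1$ has orthonormal columns and rows vanishing outside $S$. Let $U$ be the nearest point of the net for $S$. The body $U_1^\top\X$ contains the unit ball, and $|U^\top x-U_1^\top x|\le1/n$ on $\X$. Thus $g(z)=g_1(z/(1+1/n))$ is defined on $U^\top\X$, and (F5) gives $d(g(U^\top x),m_S(x))\le2/n$.
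\end{proof}

In the next two lemmas, constants depend only on $r$ and $a$.

\begin{lem}\label{lem:boxes}
Let $a\in(0,1)$, let $U\in\R^{p\times r}$ have rank $r$, and let $Z=U^\top X$ with $X$ uniform on $\X$. There are countably many parallelotopes $B\subset\mathcal Z$ such that the sets $B'$ cover the interior of $\mathcal Z$, the density of $Z$ varies by a factor of at most $K_r$ on each $B$, and $\sum_BP(B)^{1-a}\le C$.
\end{lem}

\begin{proof}
Let $u_j$ be the rows of $U$ and $f$ the density of $Z$. Put $\lambda(s)=\log(\sinh(s)/s)$, so that $\lambda''(s)\asymp1/(1+s^2)$. For $\theta\in\R^r$, put $b_j=u_j^\top\theta$ and $T(\theta)=\sum_j\log(1+b_j^2)$. The tilted density $f_\theta(y)\propto f(y)e^{\theta^\top y}$ is log-concave, with mean and covariance
\[
z_\theta=\sum_j\lambda'(b_j)u_j,\qquad\Sigma_\theta=\sum_j\lambda''(b_j)u_ju_j^\top .
\]
As in any minimal exponential family with compact support, $z_\theta$ ranges over the interior of the convex support, here $\mathcal Z$. Moreover,
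\[
f(y)=f_\theta(y)e^{-I(\theta)-\theta^\top(y-z_\theta)},\quad
I(\theta)=\sum_j\int_0^{b_j}s\lambda''(s)\,ds\ge cT(\theta),\quad
\theta^\top\Sigma_\theta\theta\le CT(\theta).
\]
If $t-1\le T(\theta)<t$ for an integer $t$, put $\rho_t=1/(9\sqrt{rt})$ and $B_\theta=z_\theta+\rho_t\Sigma_\theta^{1/2}[-1,1]^r$. By (F6), $f$ is positive on $B_\theta$ and varies there by a bounded factor. Also $P(B_\theta)\le Ce^{-c_0t}$, with $c_0$ absolute.

We now count the parallelotopes needed at level $t$. Fix an integer $Q$. Among the $u_j$, choose a basis of their span with maximal volume, and remove it. Do this $Q$ times, each time with the remaining vectors. Let $H$ index the removed vectors, so $|H|\le rQ$. By maximality, each $u_j$ with $j\notin H$ has coefficients in $[-1,1]$ in each of the $Q$ bases. One of these bases contributes at most $t/Q$ to $T(\theta)$. Hence $1+b_j^2\le r^2e^{t/Q}$ for $j\notin H$.

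Divide level $t$ into at most $t^{rQ}$ classes according to the values $l_j=\lfloor\log(1+b_j^2)\rfloor$, $j\in H$. For a given class, put $l_j=0$ for $j\notin H$ and $\|w\|_*^2=\sum_je^{-l_j}(u_j^\top w)^2$. Since $b^2\le(1+b^2)\log(1+b^2)$, every $\theta$ in the class satisfies
\[
\|\theta\|_*^2\le erQ+r^2te^{t/Q}.
\]
If $\|\theta'-\theta\|_*\le1/2$, then $|u_j^\top(\theta'-\theta)|\le\frac12(1+b_j^2)^{1/2}$ for all $j$. The covariance is then at most $C\Sigma_\theta$ along the segment from $\theta$ to $\theta'$. It is the derivative of the mean, so
\[
|\Sigma_\theta^{-1/2}(z_{\theta'}-z_\theta)|\le C|\Sigma_\theta^{1/2}(\theta'-\theta)|\le C\|\theta'-\theta\|_* .
\]
It therefore suffices to take $B_\theta$ for $\theta$ in a $c\rho_t$-net of each class. Such a net has at most $C_Q(te^{t/(2Q)})^r$ points. Thus
\[
\sum_BP(B)^{1-a}\le C_Q\sum_{t\ge1}t^{rQ+r}\exp\{rt/(2Q)-c_0(1-a)t\},
\]
which is finite for $Q=\lceil r/(c_0(1-a))\rceil$.
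\end{proof}

\begin{lem}\label{lem:walk}
Assume (A1). Suppose that $g$ is affine on $\mathcal Z$ and $\E[d(m(X),g(Z))\mid Z]\le\delta$. Then the predictor $f$ of Step 3 satisfies $\E\,\mathcal E(f)\le C(n^{-a}+\delta)$.
\end{lem}

\begin{proof}
Fix $B$ with $D\ge2$. Put $e_\gamma=d^2(W_\gamma,g(v_t))$ and $\bar e_\gamma=2^{-r}\sum_se_{\gamma s}$.

\emph{The recursion.} Since $g$ is affine, (F1) gives
\[
d^2(I_\gamma(y),g(v_t+y))\le\sum_s\lambda_s(y)e_{\gamma s},\qquad\lambda_s(y)=\prod_{l\le r}\frac{1+s_ly_l}2 .
\]
If no response is used at a nonterminal $\gamma$, then $e_\gamma\le\bar e_\gamma$. Suppose one is used. The average of $\lambda_s$ over all sign changes of $y$ is $2^{-r}$, and $\lambda_s(y)\ge4^{-r}$ because $\|y\|\le1/2$. So (F1) and (F4) give
\[
e_\gamma\le(1-4^{-r}\eta_t)\bar e_\gamma+2^{-r}\eta_t\big\{\eta_t-d^2(Y,I_\gamma(y))+d^2(Y,g(v_t+y))\big\}.
\]
The points $W_{\gamma s}$ do not depend on the content of the cell of $v_t$, since no later visit to it is fresh. For an independent observation $(X,Y)$, define
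\[
\mathcal L_\gamma=\E\big[d^2(Y,I_\gamma(Z-v_t))-d^2(Y,m(X))\mid Z\text{ is in the cell of }v_t\big]\ge0 .
\]
Taking expectations, we obtain for every nonterminal $\gamma$
\[
\E e_\gamma\le(1-\kappa\eta_t)\E\bar e_\gamma+2^r\kappa\eta_t(\eta_t+2\delta-\mathcal L_\gamma).
\]
Iterate this along the walk up to its terminal time $\tau$. Using $0\le e_\gamma\le1$ and $\kappa\eta_t\omega_t=\omega_t-\omega_{t+1}$, we get
\begin{equation}\label{eq:unroll}
\sum_\gamma\pi(\gamma)\mathcal L_\gamma\le2\delta+\E\Big[\omega_\tau+\sum_{t<\tau}\eta_t(\omega_t-\omega_{t+1})\Big].
\end{equation}

\emph{The range of the walk.} There is $c_1>0$ with the following property. For every integer $L\ge2$, with probability at least $15/16$, the unstopped walk visits at least $c_1/\psi(L)$ sites before time $L^2$ and before its displacement reaches $L/2$.

To see this, consider its first $T=\lceil L^2/(128r)\rceil$ positions. By Kolmogorov's inequality they have displacement below $L/2$ with probability at least $31/32$. The return probability at time $t$ is at most $C(1+t)^{-r/2}$. So the number of ordered pairs of times with equal positions has mean at most $CTL^2\psi(L)$. Apply Markov's inequality, and note that the number of sites is at least $T^2$ divided by the number of such pairs.

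\emph{The right side of \eqref{eq:unroll}.} For $1\le j<J$, follow the walk from its first visit to $\|v\|=4D-\frac32D_j$ until its displacement reaches $D_j/2$. Before that time it stays in shell $j$, and it cannot enter shell $j+1$ earlier. By the strong Markov property, the numbers of sites in these stretches are independent. Each such site contributes a factor $1-\kappa\eta(v)$ to $\omega$.

Choose $A_r$ with $e^{-\kappa A_rc_1}\le1/16$. The product of the factors from stretch $j$ then has mean at most $1/8$, unless $A_r\psi(D_j)>1$. This exception occurs for a bounded number of $j$, because $\psi(L)\le2/L$. Hence the value of $\omega$ on first entering shell $j$ has mean at most $C8^{-j}$. On shell $j$ we have $\eta\le A_r4^j\psi(D)$. Finally, the exit time has mean at most $16D^2$, so $P(\tau=D^4)\le16D^{-2}$. The right side of \eqref{eq:unroll} is therefore at most
\[
2\delta+C8^{-J}+16D^{-2}+C\sum_{j\ge0}2^{-j}\psi(D)\le2\delta+C\psi(D).
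\]

\emph{The mass of each inner cell.} Fix $v$ with $\|v\|\le D$, and put $R=\lceil c_1/\psi(D)\rceil$. Condition on increments for which the range event holds with $L=D$. For each of the first $R$ fresh times, exactly one admissible starting point puts the walk at $v$ at that time. The resulting path is nonterminal and stays in shell $0$, where $\psi(D)\le\eta\le A_r\psi(D)$. Its weight satisfies $\omega\ge(1-\kappa\eta)^{R-1}\ge c$. Therefore
\[
\sum_{\gamma\text{ ending at }v}\pi(\gamma)\ge c(4D+1)^{-r}R\,\psi(D)\ge cD^{-r}.
\]

\emph{Summation.} Each cell has probability at most $CP(B)D^{-r}$, and the conditional excess loss given $X$ is nonnegative. So the expected excess loss incurred on $\{Z\in B'\}$ by the predictor of $B$ is at most
\[
CP(B)\sum_\gamma\pi(\gamma)\mathcal L_\gamma\le CP(B)\{\psi(D)+\delta\}\le CP(B)\{(nP(B))^{-a}+\delta\}.
\]
Here we used $D^r\asymp nP(B)$ and the fact that $\psi(D)$ has order $D^{-1}$, $D^{-2}\log D$ and $D^{-2}$ for $r=1$, $r=2$ and $r\ge3$, respectively. The final bound is trivial when no $D\ge2$ exists. Sum over $B$ using Lemma \ref{lem:boxes}, and add $O(1/n)$ for the Poisson truncation.
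\end{proof}

\subsubsection{Proof of Theorem \ref{thm:hull}}

Lemma \ref{lem:double} gives $\mathsf R\ge\mathsf H/10$. An averaging rule is an estimator with values in the hull, so $\mathsf R\le\mathsf A$ and $\mathsf H\le\mathsf A$. Fix $\rho<\mathsf A$. We show that $\mathsf H\ge\rho$.

\emph{Finitely many rules.} Enumerate as $A_1,A_2,\dots$ the rules that use only midpoints. Their values are dense in the hull. For each $k$ there is a model in which $A_1,\dots,A_k$ all have risk greater than $\rho$. Indeed, the set of their risk vectors is convex, as weighted products of independent models show. If it missed $(\rho,\infty)^k$, separation would give probability weights under which the average risk is at most $\rho$ in every model. By (F1), an iterated geodesic average of the $A_l$ with these weights would have risk at most $\rho$, a contradiction.

\emph{A slope bound.} Let $Y^1,\dots,Y^K$ be independent copies of a variable with Fr\'echet mean $b$ in a space of $\mathfrak H$. Put
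\[
F(w)=\frac1K\sum_jd^2(Y^j,w),\qquad\sigma=\sup_{w\ne b}\frac{(F(b)-F(w))_+}{d(w,b)},
\]
with $\sigma=0$ if the space is a point. We claim that $\E\sigma^2\le16/K$. We use the stability argument of \cite{BE}, applied to Fr\'echet means in \cite{Escande}.

Let $w_\lambda$ minimize $F+\lambda d^2(\cdot,b)$. Resampling $Y^j$ changes $F$ by a $4/K$-Lipschitz function. By strong convexity it moves $w_\lambda$ by at most $2/(\lambda K)$. The resampled minimizer is independent of $Y^j$, so (F2) yields $\E[F(b)-F(w_\lambda)]\le4/(\lambda K)$. On the other hand, suppose $F(b)-F(w)=s\,d(w,b)>0$. For large $\lambda$, comparison with the point at distance $s/(2\lambda)$ from $b$ towards $w$ gives $F(b)-F(w_\lambda)\ge s^2/(4\lambda)$. Fatou's lemma, as $\lambda\to\infty$, proves the claim.

\emph{One model for all rules.} In the $k$-th model, take $K$ independent copies $y_i^1,\dots,y_i^K$ of each $Y_i$. Regard them as \emph{points} of $L^2(P;\Omega)$, and regard each $m(x)$ as a constant function. For all $l\le k$, all $j_1,\dots,j_n$, all $i$ and all $w$,
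\begin{gather}
d^2\big(A_l(y_1^{j_1},\dots,y_n^{j_n}),m(x_0)\big)\ge\rho,\label{eq:far}\\
\frac1K\sum_j\big\{d^2(y_i^j,w)-d^2(y_i^j,m(x_i))\big\}\ge-\frac4{\sqrt K}\,d(w,m(x_i)).\label{eq:slope}
\end{gather}
The second line follows from the slope bound and the Cauchy--Schwarz inequality. Take an ultralimit over $k$, with $K$ fixed. In the limit, $m$ is affine, \eqref{eq:slope} holds, and \eqref{eq:far} holds for all $l$. Restrict to the hull of $m(\X)$ and the points $y_i^j$. By (F5) this space is separable.

Attach two segments of length $\ell$ at each $m(x_i)$, and take $K$ so large that $\beta=2/(\ell\sqrt K)<1$. Let the new $Y_i$ equal each of its two tips with probability $\beta/2$, and each $y_i^j$ with probability $(1-\beta)/K$. When $m(x_i)$ is replaced by a point $w$ of the old space, the tips raise $\E d^2(Y_i,\cdot)$ by at least $2\beta\ell\,d(w,m(x_i))$. This offsets \eqref{eq:slope}. Moving out along any attached segment does not lower $\E d^2(Y_i,\cdot)$. So the Fr\'echet mean of $Y_i$ is exactly $m(x_i)$.

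If no tip is drawn, \eqref{eq:far} keeps the hull at squared distance at least $\rho$ from $m(x_0)$. After rescaling, $\mathsf H\ge(1-\beta)^n\rho/(1+2\ell)^2$. Let $K\to\infty$ and then $\ell\to0$. \qed

\subsubsection{Proof of Theorem \ref{thm:threshold}}

\emph{Lower bound.} Put $h=n^{-2/r}/18$. Build a book with $K=1$, whose points $\bar x_i$ form a finite $h/2$-net of the unit ball of $\R^r$. Let $m(X)=(V,h/2)$. Let $Y=(m(X),\pm1)$, with a fair sign, in the page of the net point nearest to $V$. Pages are Euclidean and convex, so (A2) holds.

By \eqref{eq:ball}, with probability at least $1/2$ the observed values of $V$ are more than $6h$ apart. The visited pages then have centers at least $5h$ apart. Together with $N$ they form a closed convex subspace, which contains the hull of the responses. Apply Lemma \ref{lem:book} to this subspace, with $\xi_i$ the observed signs, $\Psi=|q|^2/2$, $\Lambda=3$ and $\varepsilon=1/300$. Every value of $\phi$ on $m(\X)$ exceeds its maximum on the hull by at least $\varepsilon h/2$. The two sets are thus at least $\varepsilon h/4$ apart. Rescale the book and apply Lemma \ref{lem:double}.

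\emph{Selection.} For a fixed $f$, the variable $d^2(Y,f(X))-d^2(Y,m(X))$ is bounded by one in absolute value. By (F2) and (F4), its second moment is at most $4\mathcal E(f)$. By Bernstein's inequality, its mean over $n_1$ observations is within $\mathcal E(f)/2+Ct/n_1$ of $\mathcal E(f)$ with probability at least $1-2e^{-t}$. The empirical minimizer over a finite family $\mathcal F$ therefore has expected excess loss at most $3\min_{\mathcal F}\mathcal E+C\log(2|\mathcal F|)/n_1$. We use this twice, noting that there are at most $n^2$ winners. For any predictor $f$ built from a fixed $U\in\mathcal U_{r,k}$,
\begin{equation}\label{eq:select}
\E\,\mathcal E(\hat m)\le9\,\E\,\mathcal E(f)+Ckr\log(np)/n .
\end{equation}

\emph{Upper bound.} Take $U$ and $g$ from Lemma \ref{lem:net}. In a cell of Step 2 with center $z$, let $W_j$ be the value before the $j$-th response $Y_{(j)}$ arrives, and put $e_j=d^2(W_j,g(z))$. By (F4),
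\[
d^2(Y_{(j)},W_j)-d^2(Y_{(j)},g(z))\le(j-1)e_j-je_{j+1}+1/j .
\]
The sum over all $j$ and all cells is at most $\sqrt n(1+\log n)$. Each observation is independent of the predictor that precedes it. So (F5) and \eqref{eq:approx} show that the randomly stopped predictor satisfies
\[
\E\,\mathcal E(f)\le2\varepsilon_r+2\delta_{r,k}+Cn^{-1/2}\log n .
\]
We may assume $r^4\log(np)\le n$, since the risk is at most one. Then
\begin{equation}\label{eq:k}
k=\min\big\{p,\ \lceil r^{1/3}(n/\log(np))^{2/3}\rceil\big\}
\end{equation}
lies between $r$ and $n$, and \eqref{eq:select} gives the upper bound. The threshold follows from the two bounds. \qed

\subsubsection{Proof of Theorem \ref{thm:rate}}

\emph{Upper bound.} Lemmas \ref{lem:net} and \ref{lem:walk} and inequality \eqref{eq:select} give
\[
\E\,\mathcal E(\hat m)\le C\{n^{-a}+\delta_{r,k}+k\log(np)/n\}
\]
for every admissible $k$, with $C$ depending only on $r$ and $a$. Take $k=p$ if $p\le n$, and take $k$ as in \eqref{eq:k} if $r^4\log(np)\le n$. These choices give the two terms of the minimum. When either condition fails, the corresponding bound is trivial.

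\emph{Lower bound.} By Theorem \ref{thm:threshold}, we may assume that $n$ is large in terms of $r$. Take $h$ from Lemma \ref{lem:counts}. Choose $M=M(r)$ translates of $5h\mathbb Z^r$ such that every point of $\R^r$ is within $h/2$ of one of them. For each translate, build the book with the centers of Lemma \ref{lem:counts} and $K=n^2$. Let $\Gamma$ be the product of these books.

Let every component of $m(X)$ equal $(V,h/2)$. Draw $\zeta$ independently and uniformly from the $2K$ signed coordinate vectors. In a given book, if $V$ is within $h/2$ of some $\bar x_i$, let the component of $Y$ be $((V,h/2),\zeta)$ in page $i$. Otherwise let it be $(V,h/2)$. Fr\'echet means in a product are taken componentwise, so (A2) holds.

With probability at least $1/4$, the $n$ observed vectors $\zeta$ are orthogonal and the conclusion of Lemma \ref{lem:counts} holds in all $M$ books. In each book, let $\xi_i$ be the sum of the vectors $\zeta$ observed in page $i$. Then $|\xi_i|^2=j_i$, and $\xi_i^\top\zeta=1$ for each of those vectors. Apply Lemma \ref{lem:book} with $\Lambda=2$ and $\varepsilon=1/(200M)$, and let $\phi$ be the sum of the $M$ resulting functions. It is convex and $2\sqrt M$-Lipschitz on $\Gamma$. Every response has $\zeta$ as its page coordinate in at least one book. Hence
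\[
\min_{m(\X)}\phi-\max_{i\le n}\phi(Y_i)\ge\varepsilon h-96M\varepsilon^2h\ge\varepsilon h/2 .
\]
On this event, the hull of the responses is at distance at least $c_rn^{-1/r}$ from $m(\X)$. The diameter of $\Gamma$ is at most $8\sqrt M$. Rescaling and applying Lemma \ref{lem:double} gives $\mathcal R_n(p,r)\ge c_rn^{-2/r}$. \qed

\begin{thebibliography}{99}
\bibitem{BM} S. Bhattacharjee and H.-G. M\"uller. Single index Fr\'echet regression. \emph{Ann. Statist.}, 51, 2023.
\bibitem{BHV} L. J. Billera, S. P. Holmes, and K. Vogtmann. Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.}, 27, 2001.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem{BH} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{BS} V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.
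\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem{DRS} B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.}, 78, 2012.
\bibitem{Escande} P. Escande. On the concentration of the minimizers of empirical risks. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{Fletcher} P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. \emph{Int. J. Comput. Vis.}, 105, 2013.
\bibitem{HH} K. Han and H.-H. Huang. Low-rank regularization of global Fr\'echet regression models for distributional responses. arXiv:2505.04926, 2025.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{PM} A. Petersen and H.-G. M\"uller. Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.}, 47, 2019.
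\bibitem{Schotz22} C. Sch\"otz. Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.}, 16, 2022.
\bibitem{Schotz26} C. Sch\"otz. Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.
\bibitem{Sturm02} K.-T. Sturm. Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature. \emph{Ann. Probab.}, 30, 2002.
\bibitem{Sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338, 2003.
\bibitem{ZXL} Q. Zhang, L. Xue, and B. Li. Dimension reduction for Fr\'echet regression. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
\end{thebibliography}

\end{document}
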